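\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\eps}{\varepsilon}
\newcommand{\window}{\textsc{FindWindow}}
\newcommand{\audit}{\textsc{Audit}}

\begin{document}

\title{Social Learning of Ranking: How Many Stubborn Agents Does It Take to Get the Top Right?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Many Stubborn Agents Does It Take?}
\institute{}
\maketitle

\begin{abstract}
When rational agents compare pairs of items one after another, every pair soon falls into a herd. Haddadan and Gao showed that the exact top-$k$ set then cannot be recovered with vanishing error, but that for fixed $k$, adding $O(\log^3 n)$ \emph{stubborn} agents, who always report their private signals, brings the error down to $O(1/n)$.

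We determine how many stubborn agents are needed for error $\delta$, including the leading constant. For fixed $k$ and sufficiently many items, the answer is $(\kappa+o(1))\ln^2(1/\delta)$. The constant comes from an optimal stopping problem, because a stubborn agent can dissolve a herd and make the rational agents after her informative again. For weak signals, this effect multiplies the cost by $40-4\pi^2\approx0.52$. If all stubborn agents must be assigned in one batch, the answer is of order $\ln^3(1/\delta)$, again with a sharp constant, while two batches restore the quadratic order. Our bounds extend to all $n$ and $k$ and do not require stochastic transitivity.
\end{abstract}

\section{Introduction}

People who make judgments in public, one after another, have good reason to copy each other. Once a few early predictions agree, a rational agent discards her own evidence, and so does everyone after her~\cite{banerjee,bhw}. A classical remedy for such \emph{herding} is to add agents who report what they see regardless of the crowd~\cite{sgroi,prss}. These stubborn agents act against their own interest, so they are a resource that a designer wants to use sparingly.

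Haddadan and Gao~\cite{hg} recently studied herding when the unknown state is a ranking of $n$ items. Each agent compares one pair, using a noisy signal and the earlier reports on that pair. They proved that regular agents suffice to shortlist the best items, but not to identify them with vanishing error. Their algorithm \textsc{STAoR} finishes the job by sending stubborn agents to every pair of the shortlist. For fixed $k$ and $\delta\ge1/n$, under strong stochastic transitivity (SST), it finds the top $k$ items with probability $1-2\delta$ using $O(\log^2n\,[\log\log n+\log(1/\delta)])$ stubborn agents. They give no quantitative lower bound on this number.

A stubborn agent, however, can contribute more than her own signal. A herd rests on a margin of only two signals, so a single dissent makes the regular agents informative again. Thus the placement of stubborn agents affects how much the rest of the population reveals. This leads to our question.
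\begin{quote}
\em What is the smallest number of stubborn agents with which a herding population finds the exact top $k$, and where should they be placed?
\end{quote}

\medskip\noindent\textbf{Related Work.}
That new public information can break a cascade was observed by Bikhchandani, Hirshleifer and Welch~\cite{bhw}. Sgroi~\cite{sgroi} optimizes the number of initial agents who must act on their signals. Peres, R\'acz, Sly and Stuhl~\cite{prss} find the best learning rate when anonymous agents reveal their signals at random times, and Cheng, Hann-Caruthers and Tamuz~\cite{cht} consider revealing agents whose identities are known. These works concern a binary state. A ranking has many herds with overlapping information, and the designer must choose which ones to disturb.

If every agent is stubborn, we obtain the noisy comparison model of Feige, Raghavan, Peleg and Upfal~\cite{frpu}, in which finding the maximum takes $\Theta(n\log(1/\delta))$ comparisons. Zhu et al.~\cite{zhu} found the leading constant. Our adaptive lower bound starts from their alternative rankings, in which a single item is moved. Limited adaptivity in that model is studied in~\cite{bmw,bmp}. If no agent is stubborn, we obtain sorting without resampling~\cite{bm,gllp}. From Braverman and Mossel~\cite{bm} we take the union bound for the order that best fits the comparisons.

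Combining cheap, unreliable comparisons with costly, better ones is also a known idea~\cite{experts,bc}. Indeed, for fixed $k$ and $\delta=1/n$ under SST, running the algorithm of~\cite{frpu} on the shortlist of~\cite{hg} already uses only $O(\log^2n)$ stubborn agents. This composition gives neither a lower bound nor the right constant. In our setting the costly reports also change the behavior of the cheap ones.

\medskip\noindent\textbf{Summary of Contributions.}
Suppose each signal is correct with probability at least $p=1/2+\gamma$. Put $q=1-p$, $\lambda=p/q$, $\ell=\ln\lambda$, $L=\ln(1/\delta)$ and
\[
D=2\gamma\ell,\qquad I=2\ell\,\frac{\lambda^2-1}{\lambda^2+1},\qquad B=-\ln\big(2\sqrt{pq}\big).
\]
Here $D$ and $I$ are the Kullback--Leibler information in one signal and in one undisturbed herd, and $B$ is the error exponent of a majority vote. For fixed $k$ and $n-k\ge L/I$, our results as $\delta\to0$ are as follows.
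\begin{enumerate}
\item \emph{Adaptive Allocation:} $(\kappa+o(1))L^2$ stubborn agents are sufficient and necessary (Theorems~\ref{thm:upper} and~\ref{thm:lower}), where $\kappa=\kappa(\gamma)>0$ is defined in~\eqref{eq:kappa}. If regular agents could not see the stubborn ones, the constant would be $1/(2DI)>\kappa$. As $\gamma\to0$, we have $D^2\kappa\to5-\pi^2/2$ and $2DI\kappa\to40-4\pi^2$.
\item \emph{One Batch:} If the stubborn agents must all be assigned before any of them acts, then $(1+o(1))L^3/(12BI^2)$ are sufficient and necessary (Theorems~\ref{thm:oneupper} and~\ref{thm:onelower}). \textsc{STAoR} is an algorithm of this kind, so its order $\log^3n$ at $\delta=1/n$ is optimal within its class.
\item \emph{Two Batches:} One round of feedback lowers the order to $L^2$ (Theorem~\ref{thm:two}).
\end{enumerate}
The theorems give formulas for all $n$ and $k$, with additive errors $o(L^2)$ and $o(L^3)$ in the first two cases. Our algorithms obey a hard budget of stubborn agents, whereas the lower bounds hold even for the expected number. The algorithms query $O(n\log(n/\delta))$ regular agents and take time polynomial in $n/\delta$, both in expectation.

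\section{The Model and the Local Price of Evidence}

The items $\N=\{a_1,\dots,a_n\}$ have a hidden order, which the analysis takes to be $a_1\succ\dots\succ a_n$. Given $1\le k<n$, we want to find $\top(k)=\{a_1,\dots,a_k\}$. The parameter $0<\gamma<1/2$ is fixed and known. Unless stated otherwise, implied constants depend only on $\gamma$, and limits are taken as $\delta\to0$, uniformly in $n$ and $k$.

\medskip\noindent\textbf{Noisy Private Signals.}
Signals are independent. For $i<j$, a signal on $\{a_i,a_j\}$ is correct with an unknown probability $p_{ij}\ge p$. An instance is \emph{uniform} if all these probabilities equal $p$. If $Y=\pm1$ records whether a signal is correct, then $\E\lambda^{-Y}\le1$ and $\E\lambda^{-Y/2}\le e^{-B}$. By Markov's inequality,
\begin{equation}\label{eq:majority}
\P(\text{at most half of $t$ given signals are correct})\le e^{-Bt}.
\end{equation}

\medskip\noindent\textbf{Agent Actions.}
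At each step the algorithm chooses a pair and an agent, regular or stubborn, and observes her report. As in~\cite{hg}, an agent uses only her signal and the history of her own pair. We take the types of the agents to be public. The \emph{tally} of an ordered pair $(x,y)$ is the number of revealed signals favoring $x\succ y$ minus the number favoring $y\succ x$. A stubborn agent always reveals her signal. A regular agent follows the Bayesian rule of~\cite{hg}: she reveals her signal if the tally is in $\{-1,0,1\}$, and otherwise follows the sign of the tally and reveals nothing.

We may therefore give each pair an infinite \emph{stream} of independent signals, revealed in order. The tally is a random walk. A step from $\{-1,0,1\}$ is \emph{free}. Every other step is \emph{paid}, since it requires a stubborn agent. An algorithm is \emph{$\delta$-correct} if, on every instance, it halts almost surely and outputs $\top(k)$ with probability at least $1-\delta$. Our lower bounds use correctness only on uniform instances, so they also hold under SST.

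\medskip\noindent\textbf{The Cost Curve.}
For integers $\alpha\ge\beta\ge2$, the \emph{rule} $(\alpha,\beta)$ runs the tally of $(x,y)$ until it hits $-\alpha$ or $\beta$, using stubborn agents only for paid steps. We think of $x\succ y$ as a tentative order, so a herd that contradicts this order is challenged at least as persistently as one that confirms it. The rule $(2,2)$ is ordinary herding. We also call any finite random mixture of such rules a rule.

Let $N(R)$ and $C(R)$ be the expected numbers of steps and of paid steps of a rule $R$, when $x\succ y$ and the accuracy is $p$. By Wald's identity, the terminal tally $X$ satisfies $\E[\ell X]=DN(R)$. We call this the \emph{evidence} of $R$; for $(2,2)$ it equals $I$. The unstopped walk from $i$ visits $j$ on average $\min(1,\lambda^{j-i})/(2\gamma)$ times. With the ruin probability $\omega=(\lambda^\beta-1)/(\lambda^{\alpha+\beta}-1)$, this gives
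\begin{align*}
N(\alpha,\beta)&=\frac{\beta-(\alpha+\beta)\omega}{2\gamma},\\
C(\alpha,\beta)&=N(\alpha,\beta)-\frac{2+\lambda^{-1}-3\omega-(1-\omega)(\lambda+1+\lambda^{-1})\lambda^{-\beta}}{2\gamma}.
\end{align*}
We define
\begin{equation}\label{eq:kappa}
c(u)=\inf\{C(R):DN(R)\ge u\}\quad(u\ge0),\qquad \kappa=\int_I^\infty\frac{c(u)}{u^3}\,du.
\end{equation}

\begin{lemma}\label{lem:curve}
The function $c$ is convex, nondecreasing and $(1/D)$-Lipschitz, and it vanishes on $[0,I]$. For $u>I$ we have $u/D-3/(2\gamma)\le c(u)<(u-I)/D$. In particular, $0<\kappa<1/(2DI)$.
\end{lemma}
\begin{proof}
Monotonicity is clear, mixing gives convexity, and $(2,2)$ costs nothing. Every rule makes at most $3/(2\gamma)$ free steps on average, which gives the lower bound. For $u>I$, mix $(2,2)$ with $(h,h)$, for large $h$, so that the evidence is exactly $u$. On average this rule makes $u/D$ steps, of which more than $I/D$ are free. Finally, a convex function on $[0,\infty)$ bounded by $u/D$ has slopes at most $1/D$. \qed
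\end{proof}

No strategy buys evidence more cheaply than $c$, even if it knows the true order.

\begin{lemma}\label{lem:converse}
Let $(X_t)$ be a walk from $0$, adapted to a filtration, whose next step given the past is $+1$ with probability $p$ and $-1$ otherwise. Let $\tau$ be a stopping time with finite mean, and let $C$ count the times $t<\tau$ with $|X_t|\ge2$. Then $\E C\ge c(D\,\E\tau)$.
\end{lemma}
\begin{proof}
Fix $0<\nu<1$. We first show that $\E[\nu\tau-C]$ is maximized by some rule $(\alpha,\beta)$. Put $g(x)=\nu-\mathbf 1(|x|\ge2)$, $V_0=0$ and
\[
V_{t+1}(x)=\max\{0,\ g(x)+pV_t(x+1)+qV_t(x-1)\}.
\]
By induction, $V_t(x)$ increases with $t$ and is at most the expected number of visits to $\{-1,0,1\}$ from $x$. So $V_t$ converges to a bounded fixed point $V$ of the recursion.

We claim that for all $x\ge0$,
\[
\text{(a) } V_t(-x)\ge V_t(x),\qquad \text{(b) } V_t(x-1)\ge V_t(x+1).
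\]
Assume both at time $t$ and let $x\ge1$. Then
\begin{align*}
pV_t(-x+1)+qV_t(-x-1)&\ge pV_t(x-1)+qV_t(x+1)\\
&\ge pV_t(x+1)+qV_t(x-1),
\end{align*}
which gives (a) at time $t+1$. Statement (b) for $x\ge1$ follows from $g(x-1)\ge g(x+1)$ and $V_t(x-2)\ge V_t(x)\ge V_t(x+2)$. For $x=0$ it is a case of (a).

The process $V(X_t)+\sum_{i<t}g(X_i)$ is a supermartingale with bounded increments, and a martingale as long as $V(X_t)>0$. If $V$ were positive on all negative integers, starting at $-x$ and stopping at $-1$ would give $V(-x)\le V(-1)-(1-\nu)(x-1)$, which is negative for large $x$. Hence there is a least $\alpha>0$ with $V(-\alpha)=0$. By (a), there is a least $\beta>0$ with $V(\beta)=0$, and $\beta\le\alpha$. Also $\beta\ge2$, since $V>0$ on $\{-1,0,1\}$. Optional stopping now gives
\[
\E[\nu\tau-C]\le V(0)=\nu N(\alpha,\beta)-C(\alpha,\beta).
\]

Let $u=D\,\E\tau$. We may assume $c(u)>0$, so $c$ has a subgradient $\xi\in(0,1/D]$ at $u$. Take $\nu<\xi D$ and write $u'=DN(\alpha,\beta)$. Then
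\[
\nu u/D-\E C\le\xi u'-c(u')\le\xi u-c(u).
\]
Letting $\nu\uparrow\xi D$ completes the proof. \qed
\end{proof}

Conversely, this price can be attained without knowing the accuracies $p_{ij}$. The next two statements are proved in the appendix.

\begin{lemma}\label{lem:robust}
Run a rule $R$ on $(x,y)$ in any instance. Let $X$ be the terminal tally and $C$ the number of paid steps. If $x\succ y$, then $\E[\ell X]\ge DN(R)$ and $\E C\le C(R)$. If $y\succ x$, then $\E\lambda^X\le1$.
\end{lemma}

\begin{proposition}\label{prop:weak}
As $\gamma\to0$, we have $D^2\kappa\to5-\pi^2/2$ and $2DI\kappa\to40-4\pi^2$.
\end{proposition}

\section{Top-$k$ Retrieval with the Fewest Stubborn Agents}

Write $z_+=\max(z,0)$. The answers for adaptive and one-batch allocation will be, respectively,
\[
F=\sum_{r\in[n]\setminus\{k\}}|r-k|\;c\Big(\frac{L}{|r-k|}\Big),\qquad
G=\frac1B\sum_{1\le r<r'\le n}\big(L-I|r-k|-I|r'-k|\big)_+ .
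\]
To see why, note that an item at distance $d$ from the boundary of $\top(k)$ can cross it by reversing about $d$ pairs. Together these pairs must supply evidence $L$, which costs $d\,c(L/d)$. A one-batch algorithm must also prepare for every \emph{two} items that might turn out to have ranks $k$ and $k+1$, since only their own pair distinguishes them.

\subsection{Locating the Boundary with Regular Agents}

All our algorithms begin by finding and roughly ordering the items near rank $k$. Let $J(m)=\{a_r:k-m<r\le k+m\}$ and $d_0=\lceil2L/I\rceil$. An \emph{inversion} of an order is a pair that it ranks incorrectly. We will often use the following fact.
\begin{quote}
$(*)$ If an order has at most $j$ inversions, then for every $t$, at most $\sqrt j$ of its first $t$ items are not among its best $t$ items, and vice versa.
\end{quote}
Indeed, the two exceptional sets have the same size, and every pair between them is inverted.

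A \emph{best-fit order} of a set $P$ is an order that contradicts the first signal on as few pairs of $P$ as possible. Dynamic programming over subsets finds one in time $2^{O(|P|)}$.

\begin{lemma}\label{lem:fit}
Let $U$ be a fixed set of $M$ items. With probability at least $1-e^{O(M)-Bj/2}$, every best-fit order of every subset of $U$ has fewer than $j$ inversions.
\end{lemma}
\begin{proof}
By~\eqref{eq:majority}, an order with $i$ inversions fits at least as well as the true order with probability at most $e^{-Bi}$. For $i\ge j$ this is at most $e^{-Bj/2}z^i$, where $z=e^{-B/2}$. The sum of $z^i$ over the orders of $M'\le M$ items is $\prod_{t=1}^{M'}(1+z+\dots+z^{t-1})\le(1-z)^{-M}$, and there are $2^M$ subsets. \qed
\end{proof}

Algorithm~\ref{alg:window} combines sampling in the style of Floyd and Rivest~\cite{fr} with the idea, used in~\cite{hg}, of keeping the surviving set between two deterministic sets. The \emph{score} of $x$ against a set $Q$ is its number of wins minus its number of losses in the first signals against $Q\setminus\{x\}$. A first signal that is already known is reused.

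\begin{algorithm}
\caption{\window\ ($K$ is a large constant depending on $\gamma$)}\label{alg:window}
\begin{algorithmic}[1]
\STATE $S\gets\N$, $T\gets\emptyset$, $m\gets$ the least power of two that is at least $n$
\WHILE{$s:=\lceil K(L+\ln m)\rceil\le m$}
\STATE $k'\gets k-|T|$, $\rho\gets s/m$
\STATE form $P$ by sampling each item of $S$ independently with probability $\rho$
\STATE compute a best-fit order of $P$; let $P[t]$ be its first $\min(\lfloor\rho t\rfloor,|P|)$ items
\STATE \textbf{if} $k+m<n$, discard from $S$ all items with negative score against $P[k'+m]\setminus P[k'+m/2]$
\STATE \textbf{if} $k>m$, move from $S$ to $T$ all items with positive score against $P[k'-m/2]\setminus P[k'-m]$
\STATE $m\gets m/2$
\ENDWHILE
\RETURN $T$, the window $W=S$, and a best-fit order of $W$
\end{algorithmic}
\end{algorithm}

Our algorithms stop with an arbitrary output if $|S|>4m$, if $|P|>5s$, if an instruction is undefined, or if the stated budget of stubborn agents would be exceeded. None of this happens on the good events below.

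\begin{lemma}\label{lem:window}
There is a constant $A=A(\gamma)$ such that, for small $\delta$, the output of \window\ is \emph{valid} with probability at least $1-\delta/4$, meaning that
\[
J(d_0)\subseteq W\subseteq J(AL),\qquad T=\top(k)\setminus W,
\]
and the order of $W$ has at most $AL$ inversions. The procedure uses $O(n\log(n/\delta))$ regular agents, no stubborn agents, and time polynomial in $n/\delta$.
\end{lemma}
\begin{proof}
We maintain $J(m)\subseteq S\subseteq J(2m)$ and $T=\top(k)\setminus S$, which hold initially. Consider one round and put $\theta=\gamma/40$. Write $P=U\cap S$, where $U$ samples all of $J(2m)$ at rate $\rho$, independently of the past and of the streams. The \emph{ideal panel} $Q$ for line~6 consists of the items of $U$ with ranks in $(k+m/2,k+m]$. For line~7 the ranks are $(k-m,k-m/2]$. We consider a panel only if its line is executed. Define three events.
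\begin{enumerate}
\item $|U|\le5s$, and for every $t\le|S|$ the number of sampled items among the best $t$ items of $S$ is within $\theta s$ of $\rho t$. Under the invariant, this implies $|Q|\ge s/4$.
\item All best-fit orders of subsets of $U$ have fewer than $\theta^2s^2$ inversions.
\item For each ideal panel $Q$, every item of $J(2m)$ outside its range of ranks has a score against $Q$ with the correct sign and absolute value at least $\gamma|Q|$.
\end{enumerate}
Given a past that satisfies the invariant, the first event fails with probability $O(m)e^{-\Omega(s)}$ by Chernoff's bound. The other two events involve only $U$ and the streams, so we bound them without conditioning on the past. Given $U$ with $|U|\le5s$ and $|Q|\ge s/4$, they fail with probability at most $e^{O(s)-B\theta^2s^2/2}+8me^{-\gamma^2s/8}$, by Lemma~\ref{lem:fit} and Hoeffding's inequality. For large $K$ the total is at most $\delta/(8m)$, and the sum over rounds is at most $\delta/8$.

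On these events, $(*)$ shows that $P[t]$ and the sampled part of the best $t$ items of $S$ have symmetric difference at most $(\theta s+1)+2\theta s\le4\theta s$. So each panel actually used differs from its ideal panel in at most $8\theta s<\gamma|Q|$ items, and the scores in the third event keep their signs. All items outside $J(m)$ therefore leave $S$, all items of $J(m/2)$ stay, and no item leaves in the wrong direction. The invariant is preserved.

The final value of $m$ is deterministic and satisfies $m<K(L+\ln m)+1$, so $m=O(L)$. If no round was run, then $W=\N$. Otherwise $2m\ge KL\ge2d_0$. Lemma~\ref{lem:fit}, applied to $J(2m)$, gives $O(L)$ inversions with probability $1-\delta/8$. Each round uses $O(ms)$ agents, and the last step uses at most $|W|^2=O(nL)$. Best-fit orders are computed only for sets of size $O(\log(n/\delta))$. \qed
\end{proof}

From now on $k'=k-|T|$, and the \emph{cut} lies after the first $k'$ items in the computed order of $W$. An item is \emph{misplaced} if it is before the cut but outside $\top(k)$, or after the cut but in $\top(k)$. Its \emph{depth} is the number of items between it and the cut.

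\subsection{Adaptive Allocation}

\begin{theorem}\label{thm:upper}
For every $\eps>0$ and all $\delta\le\delta_0(\gamma,\eps)$, there is a $\delta$-correct algorithm that never uses more than $F+\eps L^2$ stubborn agents. In expectation, it uses $O_{\gamma,\eps}(n\log(n/\delta))$ regular agents and time polynomial in $n/\delta$.
\end{theorem}

\paragraph{\textbf{A road-map to the proof.}}
Each item of the window collects evidence from the herds between it and the cut. Almost all items collect enough to certify their side, and the few others are handled by majority votes. The window was chosen using signals from these same herds. We deal with this dependence in two ways. The estimates for cost and progress are strong enough for a union bound over all valid windows. For correctness, we compare an item's opponents with a deterministic interval of ranks.

\medskip
Let $d(x)$ be the smaller of $d_0$ and the depth of $x$. Let $\mathcal O(x)$ consist of the $d(x)$ items nearest to the cut on the side of $x$. We say that $x$ \emph{owns} the pairs $\{x,y\}$ with $y\in\mathcal O(x)$. No pair has two owners. If the window is valid and $x$ lies after the cut, then $(*)$ and $J(d_0)\subseteq W$ give
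\begin{equation}\label{eq:opponents}
\big|\mathcal O(x)\,\triangle\,\{a_{k+1},\dots,a_{k+d(x)}\}\big|\le4\sqrt{AL}.
\end{equation}
Before the cut, the same holds with $\{a_{k-d(x)+1},\dots,a_k\}$.

Given rules $R_1,\dots,R_{d_0}$, the procedure \audit\ runs $R_{d(x)}$ on every pair owned by $x$, oriented as in the computed order. It sets $\ev(x)$ to be $\ell$ times the sum of the terminal tallies. Since \window\ reveals at most one signal per pair, it has taken at most the first step of each run. The outcome of a given rule on a pair is thus a function of that pair's stream and of an independent coin for the mixture.

\begin{lemma}\label{lem:audit}
Fix $\eps$ and $H$. Suppose that each $R_d$ has barriers at most $H$ and evidence at least $u_d\ge0$. For small $\delta$, with probability at least $1-\delta/2$ the window is valid and the following hold, where terms with $d(x)=0$ are zero.
\begin{enumerate}
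\item All but $(A+1)\sqrt L$ items $x\in W$ have $\ev(x)\ge d(x)u_{d(x)}-\eps L$.
\item \audit\ uses at most $\sum_{x\in W}d(x)C(R_{d(x)})+\eps L^2$ stubborn agents.
\item Every misplaced item has $\ev(x)<(1+\eps)L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Constants in this proof may depend on $\eps$ and $H$. There are $e^{O(L\ln L)}$ valid ordered windows. Fix one in advance, so that the runs on its $O(L^2)$ owned pairs are independent.

At most $A\sqrt L$ items own more than $\sqrt L$ inverted pairs. By Lemma~\ref{lem:robust}, every other item has $\E[\ev(x)]\ge d(x)u_{d(x)}-2H\ell\sqrt L$. By Hoeffding's inequality, it violates the bound in statement~1 with probability $e^{-\Omega(L)}$. These events are independent, so more than $\sqrt L$ of them occur with probability at most $2^{|W|}e^{-\Omega(L^{3/2})}$.

Any $2H$ consecutive correct signals end a run, so the lengths of the runs have uniformly exponential tails. The inverted pairs contribute $O(L)$ to the expected cost, and Lemma~\ref{lem:robust} bounds the contribution of the others. By Bernstein's inequality, statement~2 fails with probability $e^{-\Omega(L^2)}$. A union bound gives statements~1 and~2 for all valid windows simultaneously, with probability $1-o(\delta)$.

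For $x\in\top(k)\cap J(AL)$ and $1\le d\le\min(d_0,n-k)$, let $Z(x,d)$ be $\ell$ times the sum of the terminal tallies that $R_d$ would produce on $(a_{k+1},x),\dots,(a_{k+d},x)$. These pairs are all wrongly oriented, so $\E e^{Z(x,d)}\le1$ by Lemma~\ref{lem:robust}. Except with probability $O(L^2)\delta^{1+\eps/2}=o(\delta)$, every $Z(x,d)$ is less than $(1+\eps/2)L$. If such an $x$ lies after the cut and $d(x)>0$, then~\eqref{eq:opponents} gives
\[
\ev(x)\le Z(x,d(x))+4H\ell\sqrt{AL}<(1+\eps)L.
\]
Misplaced items before the cut are symmetric. Adding the failure probability in Lemma~\ref{lem:window} finishes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
We may assume $\eps\le\min(1/2,1/I)$. Set $u_d=0$ for $d<\eps L$, and $u_d=(1+2\eps)L/d$ for $\eps L\le d\le d_0$. For $d<\eps L$ and for $d=d_0$, take $R_d=(2,2)$, noting that $u_{d_0}\le I$. For the other $d$, choose $R_d$ with evidence at least $u_d$ and $C(R_d)\le c(u_d)+\eps$. Since $u_d\le2/\eps$ and $c$ is Lipschitz, rounding $u_d$ up to a fine grid lets us take these rules from a finite list depending only on $\gamma$ and $\eps$. Their barriers are therefore bounded by some $H(\gamma,\eps)$.

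Run \window\ and \audit, and call $x$ \emph{settled} if $\ev(x)\ge(1+\eps)L$. Accept $T$ and the settled items before the cut. Reject the settled items after the cut. Fill the remaining places with the best unsettled items, found by linear-time selection~\cite{bfprt}, with each comparison decided by a majority of $\lceil2L/B\rceil$ new stubborn agents.

On the event of Lemma~\ref{lem:audit}, no settled item is misplaced, and at most $2\eps L+O(\sqrt L)$ items are unsettled. The last step then uses $O(\eps L^2)$ stubborn agents and, by~\eqref{eq:majority}, errs with probability $O(L)\delta^2\le\delta/2$.

Each value $d<d_0$ occurs as $d(x)$ at most once on each side, with $d<k$ before the cut and $d<n-k$ after it. The value $d_0$ costs nothing. Lemma~\ref{lem:curve} gives
\[
d\,C(R_d)\le d\,c(L/d)+2\eps L/D+\eps d.
\]
Hence \audit\ costs at most $F+O(\eps L^2)$, and rescaling $\eps$ gives the stated budget. Finally, \audit\ makes at most $|W|^2=O(nL)$ runs, each of expected length $O_{\gamma,\eps}(1)$. \qed
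\end{proof}

\subsubsection{A matching lower bound.}
We use the change-of-measure inequality of Kaufmann, Capp\'e and Garivier~\cite[Lemma~1]{kcg} in the following form. Suppose an almost surely halting algorithm samples adaptively from independent sources, with mutually absolutely continuous laws $\mu_f$ and $\mu'_f$ in two models. If an event determined by its observations has probability at least $1-\delta$ in the first model and at most $\delta<1/2$ in the second, then the sample counts $N_f$ satisfy
\[
\sum_f\E_\mu[N_f]\,\mathrm{KL}(\mu_f\|\mu'_f)\ge\ln\frac1{2.4\,\delta}\ge L-1.
\]

\begin{theorem}\label{thm:lower}
On every uniform instance, every $\delta$-correct algorithm uses at least $F-O(L)$ stubborn agents in expectation.
\end{theorem}
\begin{proof}
For a pair $f$, let $N_f$ count its revealed signals and $C_f$ its stubborn agents. We may assume $\E C_f<\infty$, and then $\E N_f\le\E C_f+3/(2\gamma)$ is finite. Enlarge the filtration of the stream of $f$ by all other streams and the algorithm's coins. Then $N_f$ is a stopping time, so Lemma~\ref{lem:converse} gives $\E C_f\ge c(D\,\E N_f)$.

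For $r>k$, moving $a_r$ to rank $k$ reverses the pairs $E_r=\{\{a_j,a_r\}:k\le j<r\}$. For $r<k$, moving $a_r$ to rank $k+1$ reverses $E_r=\{\{a_r,a_j\}:r<j\le k+1\}$. These sets are disjoint, and each move changes the top-$k$ set. Reports that reveal no signal are determined by the history. Thus the inequality above gives $\sum_{f\in E_r}D\,\E N_f\ge L-1$. By convexity and monotonicity of $c$,
\[
\sum_f\E C_f\ge\sum_{r\ne k}|E_r|\;c\Big(\frac{L-1}{|E_r|}\Big).
\]
The sizes $|E_r|$ are $2,\dots,k$ and $1,\dots,n-k$. Compared with $F$, at most one term is missing, and it is at most $L/D$. Replacing $L$ by $L-1$ lowers each of the $O(L)$ nonzero terms by at most $1/D$. \qed
\end{proof}

\begin{corollary}
The optimal number of stubborn agents is $(\kappa+o(1))L^2$ if $k=o(L)$ and $n-k\ge L/I$. It is $(2\kappa+o(1))L^2$ if $\min(k,n-k)\ge L/I$. For fixed $k$, a budget $t\to\infty$ and $n/\sqrt t\to\infty$, the best worst-case failure probability is $\exp(-(1+o(1))\sqrt{t/\kappa})$.
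\end{corollary}
\begin{proof}
By Lemma~\ref{lem:curve}, the function $z\mapsto z\,c(1/z)$ is nonincreasing, is at most $1/D$, and vanishes for $z\ge1/I$. Let $\Phi(y)=\int_0^yz\,c(1/z)\,dz$. Then $F=L^2[\Phi(k/L)+\Phi((n-k)/L)]+O(L)$ and $\Phi(1/I)=\kappa$. The last statement follows by solving for $L$. \qed
\end{proof}

\begin{remark}
Suppose instead that stubborn reports are shown only to the algorithm. Regular agents then reveal at most $I/D$ signals per pair on average, so $\E C_f\ge(D\,\E N_f-I)_+/D$. This is attained by letting the herd form and adding a fixed number of stubborn signals to its tally, with mixing between consecutive numbers. Such rules satisfy Lemma~\ref{lem:robust} and have bounded terminal tallies. The same proofs therefore apply with $c(u)=(u-I)_+/D$, and $\kappa$ becomes $1/(2DI)$. The ratio $2DI\kappa<1$ measures the benefit of letting stubborn agents break herds.
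\end{remark}

\subsection{Allocation in Batches}

An algorithm uses \emph{one batch} if, before any stubborn agent acts, it fixes the number $t_f$ of stubborn agents for every pair $f$. It is charged $\sum_ft_f$. It may query regular agents freely before, during and after the batch. An algorithm with \emph{two batches} may later make one more such allocation. The algorithms below have the same bounds on time and regular agents as in Theorem~\ref{thm:upper}.

Since $\iint_{x,y\ge0}(1-x-y)_+\,dx\,dy=1/6$, we have $G\sim L^3/(12BI^2)$ if $k=o(L)$ and $n-k\ge L/I$. Likewise, $G\sim L^3/(3BI^2)$ if $\min(k,n-k)\ge L/I$.

\begin{theorem}\label{thm:oneupper}
For every $\eps>0$ and all $\delta\le\delta_0(\gamma,\eps)$, there is a $\delta$-correct one-batch algorithm that never uses more than $G+\eps L^3$ stubborn agents.
\end{theorem}
\begin{proof}
Run \window, and then \audit\ with $R_d=(2,2)$ and $u_d=I$ for all $d$. This uses only regular agents. Let $\mathcal E$ be the event of Lemma~\ref{lem:audit}, which is determined by the history so far and the true order. Assign to every pair of $W$
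\[
t_{xy}=\Big\lceil\eps L+\frac1B\big(L-\ev(x)_+-\ev(y)_+\big)_+\Big\rceil
\]
stubborn agents. Call their majority the \emph{poll} of the pair, with ties broken arbitrarily. Let $h=\lceil2/(B\eps)\rceil$, and let $\hat r(x)$ be one plus the number of polls lost by $x$. Accept $T$ and all items with $\hat r(x)\le k'-h$, and reject those with $\hat r(x)>k'+h$. Order the other items by the polls among them, and fill the remaining places from the top.

\smallskip\noindent\emph{Step 1: the budget.}
On $\mathcal E$, pairs containing an exceptional item of Lemma~\ref{lem:audit}(1) cost $O(L^{5/2})$ in total. Every other pair has $t_{xy}\le(L-Id(x)-Id(y))_+/B+O(\eps L)$. Give the item in position $i$ of $W$ the label $r=k+i-k'\in[n]$. Labels are distinct, and the item labeled $r$ has depth at least $|r-k|-1$. Since $Id_0\ge L$, capping the depth at $d_0$ does not affect the positive part. The total is at most $G+O(\eps L^3)$.

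\smallskip\noindent\emph{Step 2: few polls are wrong.}
Given the history before the batch, the polls are independent, and each errs with probability at most $e^{-Bt_{xy}}\le\delta^{B\eps}$. So $h$ or more of them err with probability at most $|W|^{2h}\delta^2=o(\delta)$.

\smallskip\noindent\emph{Step 3: the polls inside $J(2h)$ are right.}
Let $X(x,y)=\pm2$ be the terminal tally of the rule $(2,2)$ on $(x,y)$. For $x\in J(2h)$, let $Z(x)\ge0$ be the largest of the sums
\[
\ell\sum_{k+2h<r\le k+d}X(a_r,x),\qquad \ell\sum_{k-d<r\le k-2h}X(x,a_r)\qquad(0\le d\le d_0),
\]
where $r$ is restricted to $[n]$. All these pairs are wrongly oriented, so Lemma~\ref{lem:robust} gives $\E e^{Z(x)}\le2(d_0+1)$. For distinct $x,y\in J(2h)$, the variables $Z(x)$ and $Z(y)$ use disjoint pairs and are independent. On $\mathcal E$, we have $\ev(x)_+\le Z(x)+O(\sqrt L)$ by~\eqref{eq:opponents}. Therefore
\begin{align*}
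\P(\mathcal E\text{ and the poll of $\{x,y\}$ errs})&\le\E\big[\mathbf 1_{\mathcal E}\,e^{-Bt_{xy}}\big]\\
&\le\delta^{1+B\eps}e^{O(\sqrt L)}\,\E e^{Z(x)+Z(y)}=o(\delta).
\end{align*}
The number of such pairs does not grow with $L$.

Outside these failure events, $\hat r(x)$ differs from the true position of $x$ in $W$ by less than $h$. The acceptances and rejections based on $\hat r$ are then correct. Since $J(d_0)\subseteq W$, the remaining items lie in $J(2h)$, where all polls are right. The failure probability is at most $\delta/2+o(\delta)$. Rescale $\eps$ to conclude. \qed
\end{proof}

\subsubsection{A matching lower bound.}
We pass through two alternative rankings. The first brings two given items to the boundary, and the second exchanges them.

\begin{theorem}\label{thm:onelower}
On every uniform instance, every $\delta$-correct one-batch algorithm uses at least $G-o(L^3)$ stubborn agents in expectation.
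\end{theorem}
\begin{proof}
Let $\sigma$ be the true ranking. Fix $\eps>0$ and $f=\{a_r,a_{r'}\}$ with $r<r'$. Let $\sigma'$ put $a_r$ and $a_{r'}$ at ranks $k$ and $k+1$, keeping the order of the other items. It differs from $\sigma$ on $j=|r-k|+|r'-k-1|$ pairs. Let $\sigma''$ be $\sigma'$ with these two items exchanged. Put
\[
\tau=(L-Ij-2\eps L)/B.
\]
We show that $\P_\sigma(t_f\le\tau)=o(1)$, uniformly over pairs with $\tau\ge0$.

Let $X$ be the final tally of $(a_r,a_{r'})$. The likelihood ratio of the whole transcript under $\sigma'$ against $\sigma''$ is $\lambda^X$, and the two rankings have different top-$k$ sets. Splitting according to whether the output is correct for $\sigma'$, we get
\begin{equation}\label{eq:swap}
\P_{\sigma'}(X\le2)\le(1+\lambda^2)\delta.
\end{equation}

When the batch is allocated, this tally lies in $[-2,2]$. Suppose $t_f\le\tau$, and let $b=\lceil\tau/2\rceil$. Consider the event that the unread stream takes the tally straight down to $-2$, and then keeps it at or below $-2$ for $2b$ steps, ending at $-2$. Every step from a site at or below $-2$ is paid, so the algorithm cannot read beyond this path, and $X\le2$. The paths of $2b$ steps are counted by a Catalan number. Hence the event has conditional probability at least
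\[
q^4\,\frac1{b+1}\binom{2b}{b}(pq)^b=\Omega\big(L^{-2}e^{-B\tau}\big).
\]
Together with~\eqref{eq:swap}, this gives $\P_{\sigma'}(t_f\le\tau)=O(L^2)\,e^{B\tau-L}$.

The number $t_f$ is a function of the algorithm's coins and of the streams, each cut off when its tally first hits $\pm2$. Let $Y$ be the log-likelihood ratio of these data under $\sigma$ against $\sigma'$. Under $\sigma$, it is a sum of $j\le L/I$ independent variables with values $\pm2\ell$ and mean $I$. By Chebyshev's inequality,
\begin{align*}
\P_\sigma(t_f\le\tau)&\le\P_\sigma(Y>Ij+\eps L)+e^{Ij+\eps L}\,\P_{\sigma'}(t_f\le\tau)\\
&=O\big(1/(\eps^2L)\big)+O(L^2)e^{-\eps L}=o(1).
\end{align*}
Thus $\E_\sigma t_f\ge(1-o(1))\tau_+$. Summing over the $O(L^2)$ pairs that contribute to $G$ gives $G-O(\eps L^3)-o(L^3)$, and $\eps$ was arbitrary. \qed
\end{proof}

\subsubsection{A second batch restores the quadratic order.}
The first batch can leave so few candidates that polling all their pairs becomes affordable.

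\begin{theorem}\label{thm:two}
For small $\delta$, there is a $\delta$-correct algorithm with two batches that never uses more than $O(L^2)$ stubborn agents.
\end{theorem}
\begin{proof}
Run \window\ and condition on a history with valid output. Put $g=\lceil2\sqrt{AL}/\gamma\rceil$ and $t=\lceil4L/(\gamma^2g)\rceil$. In the first batch, compare every item of depth at least $g$ with each of the $g$ items nearest to the cut on its side, using $t$ stubborn agents per pair. Settle the item on its side if more than half of its $gt$ new signals agree with the computed order. This costs at most $|W|gt=O(L^2)$.

If at most $\gamma g/2$ of an item's pairs are inverted, its expected number of agreements minus disagreements is at least
\[
gt\,[\,2\gamma(1-\gamma/2)-\gamma/2\,]\ge\gamma gt.
\]
By Hoeffding's inequality, it remains unsettled with probability at most $e^{-\gamma^2gt/2}\le\delta^2$. For a misplaced item, $(*)$ shows that all but $\sqrt{AL}\le\gamma g/2$ of its pairs are inverted, so it is settled with probability at most $\delta^2$.

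Hence, except with probability $O(L)\delta^2$, no misplaced item is settled and at most $2g+2AL/(\gamma g)=O(\sqrt L)$ items are unsettled. The second batch sends $\lceil2L/B\rceil$ stubborn agents to each of their $O(L)$ pairs. By~\eqref{eq:majority}, this sorts them correctly except with probability $O(L)\delta^2$, and so determines $\top(k)$. \qed
\end{proof}

\section{Conclusion and Future Work}

With $t$ well-placed stubborn agents, a herding population finds the best of many items with error $\exp(-(1+o(1))\sqrt{t/\kappa})$. Our optimal scheme spreads almost all of them over many herds and lets the regular agents continue wherever a herd breaks. If the allocation cannot react to earlier stubborn reports, the square root becomes a cube root.

We have not determined the best constant for a fixed number of batches greater than one. It would also be interesting to let stubborn agents be anonymous, as in~\cite{prss}. During a herd, a dissent would then expose a stubborn agent while an agreement would not, so the tally would no longer be a simple random walk and the cost curve would have to be derived anew.

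\section{Appendix}

\begin{proof}[of Lemma~\ref{lem:robust}]
It suffices to treat $R=(\alpha,\beta)$. If $y\succ x$, then $\lambda^{X_t}$ is a nonnegative supermartingale starting at $1$, so $\E\lambda^X\le1$.

Now let $x\succ y$, with accuracy $p'\ge p$, and put $q'=1-p'$. A monotone coupling shows that the probability of reaching $\beta$ before $-\alpha$ is nondecreasing in $p'$. This proves the bound on $\E[\ell X]$. It remains to show that the expected cost is nonincreasing in $p'\in[1/2,1]$.

First consider $(\beta,\beta)$. Given the history of $|X_t|$, with current value $i\ge1$, the tally is positive with probability $p'^i/(p'^i+q'^i)$. So $|X_t|$ is a Markov chain that moves up from $i\ge1$ with probability
\[
z_i=\frac12+\frac{p'-q'}2\cdot\frac{p'^i-q'^i}{p'^i+q'^i},
\]
which is nondecreasing in $p'$. Let $\phi_i$ be the expected number of paid steps that this chain takes to go from $i$ to $i+1$. Then $\phi_0=\phi_1=0$, and
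\[
\phi_i=\frac{1+(1-z_i)\phi_{i-1}}{z_i}\qquad(i\ge2).
\]
By induction, each $\phi_i$ is nonincreasing in $p'$. So is the expected cost $C_1=\sum_{i<\beta}\phi_i$ of $(\beta,\beta)$.

For $\alpha>\beta$, divide the run into cycles. A cycle starts at $0$ and runs until $\pm\beta$. If it reaches $-\beta$, it has a second phase, which lasts until $0$ or $-\alpha$. Let $C_2$ be the expected number of paid steps of a cycle in its second phase, and let $\eta$ be the probability that a cycle ends at $0$. The total expected cost is $(C_1+C_2)/(1-\eta)$.

Both $C_2$ and $\eta$ are sums of probabilities of finite paths from $0$ to nonpositive sites, over sets of paths that do not depend on $p'$. For $C_2$, we take the path leading up to each paid step. A path with $i$ up-steps and $j\ge i$ down-steps has probability $(p'q')^iq'^{\,j-i}$, which is nonincreasing in $p'$. Hence so are $C_2$, $\eta$ and the total cost. \qed
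\end{proof}

\begin{proof}[of Proposition~\ref{prop:weak}]
Put $\tilde c(v)=c(Dv)=\inf\{C(R):N(R)\ge v\}$, so that $D^2\kappa=\int_0^\infty\tilde c(v)v^{-3}\,dv$. Let $c_0$ vanish on $[0,4]$ and interpolate linearly between the points $(h^2,(h-1)(h-2))$ for integers $h\ge2$. We claim that $\tilde c\to c_0$ pointwise as $\gamma\to0$.

Let $w_h(x)=\sum_{|y|\le h}|x-y|$, where $y$ ranges over integers. Then $w_h(0)=h(h+1)$ and $w_h(x)\ge(2h+1)|x|$, with equality for $|x|\ge h$. The expected increment of $w_h$ in one step from $x$ differs from $\mathbf 1(|x|\le h)$ by at most $2\gamma(2h+1)$. Consider any rule, with means $N$ and $C$ and terminal tally $X$. Optional stopping for $w_1$ and $w_h$ gives
\begin{gather*}
\big|(N-C)-(3\,\E|X|-2)\big|\le6\gamma N,\\
\E|X|\le\frac{N+h(h+1)}{2h+1}+2\gamma N.
\end{gather*}
For the rule $(h,h)$ we have $N\to h^2$, so the first inequality gives $C\to(h-1)(h-2)$. Since $\tilde c$ is convex, nondecreasing and $1$-Lipschitz, it follows that $\limsup\tilde c\le c_0$. For any rule, the two inequalities give
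\[
C\ge N+2-\frac{3(N+h(h+1))}{2h+1}-12\gamma N.
\]
For fixed $h\ge2$ and small $\gamma$, the right side increases with $N$. At $\gamma=0$ it is the line that coincides with $c_0$ on $[h^2,(h+1)^2]$. Hence $\liminf\tilde c\ge c_0$, proving the claim.

We have $\tilde c(v)\le v$, and $\tilde c(v)=0$ for $v\le2$, so dominated convergence applies. The slope of $c_0$ jumps by $6/(4h^2-1)$ at $h^2$, and $\int_{h^2}^\infty(v-h^2)v^{-3}\,dv=1/(2h^2)$. Therefore
\[
D^2\kappa\to\sum_{h\ge2}\frac3{h^2(4h^2-1)}=3\sum_{h\ge2}\Big(\frac4{4h^2-1}-\frac1{h^2}\Big)=5-\frac{\pi^2}2.
\]
Finally, $I/D=N(2,2)\to4$, so $2DI\kappa\to8(5-\pi^2/2)=40-4\pi^2$. \qed
\end{proof}

\end{document}
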